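# Irreversibility and the Forecasting Horizon of Sequence-to-Sequence Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence-to-sequence model trained on $m$ time series of length $T$ never sees a target that lies $T$ or more steps after its input. We ask how far ahead it can nevertheless forecast, and show that the answer is set by the irreversibility of the hidden dynamics. Suppose the series are observations of Markov jump processes whose stationary flow splits into cycles of length at most $k$. Then a class of VC dimension $d$ can be learned at a horizon $\ell\ge 2T$ if and only if $\ell=o\big(T\min\{T,\log(m/d)\}^{2/k}\big)$. More generally, under a sector condition of any angle, we determine the minimax excess error up to a power of its own logarithm. No mixing rate, bound on the number of states, or well-specified model is assumed.

## 1 Introduction

Forecasting problems in retail, medicine and molecular simulation often come with many time series, each of them short. Kuznetsov and Mariet [1] analyzed *sequence-to-sequence* models for such data, in which one hypothesis is trained on all $m$ series. To forecast $\ell$ steps ahead, each series of length $T$ is cut into an input and a target. Their framework therefore needs $\ell<T$, and at longer horizons its training set is empty.

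Guarantees based on discrepancy or drift [1, 2, 3] pay for the difference between the training and test tasks with an additive term, which need not shrink as $m$ grows. Guarantees past the training length are known for well-specified linear systems [4], and extrapolation to unseen horizons has been tested empirically [5]. We know of no minimax theory for general hypothesis sets and hidden dynamics. This leaves two questions:

- Can the number of series compensate for their length, and up to what horizon?
- Which property of the underlying processes determines that horizon?

We answer both in terms of an *irreversibility index* $b\ge1$ (Table 1). Reversible processes have $b=1$, and processes built from cycles of length at most $k$ have $b\le k/2$.

**Table 1.** Forecasting past the training length with VC dimension $d$. Here $N=\min\{T,\log(m/d)\}$. The last column assumes $r>1$ and $1\ll\log(m/d)\ll T$.

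| Series | Learnable horizons $\ell\ge2T$ | Minimax excess error at $\ell=rT$ |
|---|---|---|
| Arbitrary stationary | none | at least $1/2$ |
| Cycle length at most $k$ | $\ell=o(TN^{2/k})$ | $(d/m)^{\frac1\pi\arcsin(r^{-k/2})+o(1)}$ |
| Index at most $b$ | $\ell=o(TN^{1/b})$ | $(d/m)^{\frac1\pi\arcsin(r^{-b})+o(1)}$ |

The closest earlier results are deterministic and correspond to $b=1$. Brown and Grabovsky [6] found the exponent $\frac2\pi\arcsin(1/r)$ for extrapolating a completely monotone function from an interval; see also [7]. The approximation of the $\ell$-th power of a reversible operator by a polynomial of degree about $\sqrt\ell$ is classical [8, 9]. Horizons that grow logarithmically with the sample size appear in species estimation [10]. The duality between a modulus of continuity and linear estimators is also well known [11, 12, 13].

Our main technical contribution is the lower bound. A learner sees whole trajectories, so it can use statistics that no extrapolation problem for a single function accounts for. For every $b$, we construct processes on which these statistics give essentially no advantage.

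Section 2 states the problem and Section 3 introduces the two quantities that govern it. Section 4 contains the main results. Section 5 compares them with discrepancy bounds, and Section 6 treats unknown $b$. Proofs are in the appendices.

## 2 Long-horizon sequence-to-sequence modeling

We use the notation of [1]. The learner observes $\mathbf Y=(Y_1^T(i))_{i\le m}$ and selects a hypothesis $h\in\mathcal H$, which maps $p<T$ consecutive observations to a forecast. For a loss $L$ with values in $[0,1]$, the generalization error at horizon $\ell$ is
$$\mathcal L_\ell(h\mid\mathbf Y)=\frac1m\sum_{i=1}^m\mathbb E\big[L\big(h(Y_{T-p+1}^T(i)),Y_{T+\ell}(i)\big)\mid\mathbf Y\big].$$
The *excess error* of $h$ is $\mathcal L_\ell(h\mid\mathbf Y)-\inf_{h'\in\mathcal H}\mathcal L_\ell(h'\mid\mathbf Y)$. We also write
$$\widehat{\mathcal L}_j(h)=\frac1m\sum_{i=1}^mL\big(h(Y_1^p(i)),Y_{p+j}(i)\big),\qquad \mathcal L_j(h)=\mathbb E\,\widehat{\mathcal L}_j(h).$$
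The empirical error $\widehat{\mathcal L}_j$ is available only for $j\le n:=T-p$.

Except in Theorem 5.1, we assume $\ell\ge r_0n$ for a fixed $r_0>1$. The constants $c,C$, and those implicit in $\asymp$, depend only on $b$ and $r_0$. Suprema over $\mathcal H$ are assumed measurable.

We assume that $L(v,y)=\langle\varphi(v),\psi(y)\rangle$ for maps into a separable real Hilbert space, with $\sup\|\varphi\|\sup\|\psi\|\le\Lambda$ and $\Lambda\ge1$. The zero-one loss $(1-vy)/2$ on $\{\pm1\}$ has $\Lambda=1$. On $[0,1]$, the absolute loss has $\Lambda=1$ and the squared loss has $\Lambda\le4$.

Stationarity alone permits no extrapolation. Let $Y_t=(x_t,y_t)$, where the $x_t$ are i.i.d. uniform signs and $y_t=\sigma x_{t-\ell}$ for an unknown sign $\sigma$. If $\ell\ge T$, the law of the data does not depend on $\sigma$. One of the forecasts $\pm x_T$ is perfect, yet every learner has expected error $1/2$ on average over $\sigma$.

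## 3 Irreversibility and extrapolation

### 3.1 Irreversibility index

A *hidden Markov series* is generated by a time-homogeneous Markov process $(X_s)_{s\ge0}$, with invariant law $\mu$ and semigroup $(P_s)$. Given $X$, the observations $Y_1,Y_2,\dots$ are independent, and $Y_t$ is drawn from a fixed kernel evaluated at $X_t$. We call the series stationary if $X_0\sim\mu$. Each of the $m$ series may have its own state space, semigroup and kernel, all unknown.

For $b\ge1$, let $\theta=\pi/(2b)$ and $S_b=\{z\ne0:|\arg z|<\theta\}$.

**Definition 1 (Irreversibility index).** A series has *index at most $b$* if $s\mapsto P_s$ extends to a holomorphic map from $S_b$ to the contractions of $L^2(\mu;\mathbb C)$.

This is the classical sector condition [14]. For a finite chain with generator $Q$, it says that every value of $-\langle Qf,f\rangle_\mu$ has argument at most $\pi/2-\theta$ in absolute value. By the spectral theorem, reversible processes have index 1.

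**Definition 2 (Cycle length).** A finite chain has *cycle length at most $k$* if its stationary flow $(\mu_xQ_{xy})_{x\neq y}$ is a nonnegative combination of directed cycles of length at most $k$.

**Proposition 1.** *For $k\ge2$, cycle length at most $k$ implies index at most $k/2$. In particular, this holds for every chain with $k$ states and for every product of independent such chains.*

This is a form of known bounds [15, 16]. A proof is included for completeness.

### 3.2 Extrapolation modulus

Let $\mathcal B_b$ be the set of holomorphic functions on $S_b$ that are bounded by 1 and real on $(0,\infty)$.

**Definition 3 (Modulus and weighted discrepancy).** For $\epsilon>0$ and $w\in\mathbb R^n$, let
$$\omega(\epsilon)=\sup\Big\{f(\ell):f\in\mathcal B_b,\ \max_{j\in[n]}|f(j)|\le\epsilon\Big\},\qquad \Delta(w)=\sup_{f\in\mathcal B_b}\Big|f(\ell)-\sum_{j=1}^nw_jf(j)\Big|.$$

Good weights can be written explicitly. Put $\rho_t(z)=\frac{z^b-t^b}{z^b+t^b}$, and let $B_J=\prod_{j\in J}\rho_j$ for $J\subseteq[n]$. Define
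$$w^J_j=\big(1-\rho_j(\ell)^2\big)\frac{B_{J\setminus j}(\ell)}{B_{J\setminus j}(j)}\quad(j\in J),\qquad w_j^J=0\quad(j\notin J).$$

**Proposition 2.** *Let $0<\epsilon\le1$.*

1. *For every $\ell>n$, we have $\min_w\,[\Delta(w)+\epsilon\|w\|_1]=\omega(\epsilon)$.*
2. *Let $J$ maximize $\epsilon^{-|J|}\prod_{i,j\in J,\,i<j}\rho_i(j)$, and put $B=B_J(\ell)$. Then $|B_J(j)|\le\epsilon$ for all $j\in[n]$, and*
$$B\le\omega(\epsilon)\le\Delta(w^J)+\epsilon\|w^J\|_1\le CB\log(e/B).$$

Part 1 is the duality of optimal recovery [11]. Part 2 combines Osipenko's interpolation formula [17] with the standard device of Fekete points. The next result gives the size of the modulus.

**Proposition 3.** *Let $\gamma=\frac2\pi\arcsin((n/\ell)^b)$ and $\lambda=\log(1/\epsilon)$.*

1. *For $0<\epsilon\le1$, we have $\omega(\epsilon)\ge(\epsilon/2)^\gamma$.*
2. *If $1\le\lambda\le n/(4b)$, then $\omega(\epsilon)\le C(1+\gamma\lambda)\,\epsilon^{\gamma(1-C\lambda/n)}$.*
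3. *If $\lambda\ge3n$, then $\omega(\epsilon)\asymp B_{[n]}(\ell)$.*
4. *For all $\lambda\ge1$, we have $\log(e/\omega(\epsilon))\asymp1+(n/\ell)^b\min\{\lambda,n\}$.*

## 4 Generalization bounds

Call $\epsilon\in(0,1]$ a *noise level* if the following holds for each fixed input window and target time up to $T+\ell$: the average loss over the $m$ series deviates from its mean by at most $\epsilon$, in expected supremum over $\mathcal H$.

**Theorem 4.1.** *Let the series be stationary with index at most $b$, and let $\epsilon$ be a noise level. For the minimizing weights of Proposition 2(1),*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\mathcal L_\ell(h\mid\mathbf Y)-\sum_{j=1}^nw_j\widehat{\mathcal L}_j(h)\Big|\le2\Lambda\,\omega(\epsilon).$$
*Hence a minimizer of $\sum_jw_j\widehat{\mathcal L}_j$ has expected excess error at most $4\Lambda\,\omega(\epsilon)$.*

The learner fits a single hypothesis to all the short horizons at once, with signed weights. It never estimates the dynamics.

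### 4.1 Independent time series

For independent series, symmetrization gives the noise level $2\mathfrak R_m$, where $\mathfrak R_m$ is the worst-case absolute Rademacher complexity of the loss class. For the zero-one loss and VC dimension $d$, this is at most $C\sqrt{d/m}$ [18].

To show optimality, take $p=1$ and $Y_t=(x_t,y_t)\in\mathcal X\times\{\pm1\}$. A hypothesis forecasts $y_{T+\ell}$ by $h(x_T)$, under the zero-one loss. Let $\mathcal E^*$ be the minimax expected excess error. The infimum is over all learners with output in $\mathcal H$, and the supremum is over independent stationary series of index at most $b$.

**Theorem 4.2.** *Let $\mathcal H$ be any class of VC dimension $d\ge2$. Let $T\ge2$, $m\ge Cd$ and $\omega=\omega(\sqrt{d/m})$. Then*
$$\frac{c\,\omega}{\log^6(e/\omega)}\le\mathcal E^*\le C\omega .$$
*The lower bound already holds for i.i.d. series with finitely many hidden states and cycle length at most $\lceil2b\rceil$. Consequently both bounds hold, with $b=k/2$, for the class of series of cycle length at most $k$.*

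The lower bound covers every way of using the data, including the sliding windows of the hybrid models in [1].

**Corollary 4.3.** *Fix $b$ and $r_0$, and consider any sequence of problems as in Theorem 4.2.*

1. *$\mathcal E^*\to0$ if and only if $\ell=o\big(T\min\{T,\log(m/d)\}^{1/b}\big)$.*
2. *If $\ell/T\to r>1$, $m/d\to\infty$ and $\log(m/d)=o(T)$, then $\mathcal E^*=(d/m)^{\frac1\pi\arcsin(r^{-b})+o(1)}$.*
3. *If $m\ge de^{6T}$, then Theorem 4.2 holds with $\omega$ replaced by $\prod_{j<T}\frac{\ell^b-j^b}{\ell^b+j^b}$.*

With unlimited data, reversible dynamics can be forecast up to the scale $T^2$. Allowing cycles of length three lowers this to $T^{5/3}$, and cycles of length four lower it to $T^{3/2}$. This dependence on $k$ is not visible in the spread of the hidden process, since walks with bounded cycle length obey Gaussian bounds of the same form as reversible walks [16].

### 4.2 Correlated time series

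Theorem 4.1 uses the joint law of the series only through $\epsilon$. As in [1], partition $[m]$ into collections $I_1,I_2,\dots$. Let $\beta_s$ be the total variation distance, up to time $T+\ell$, between the joint law of collection $I_s$ and the product of the laws of its members. Comparing expectations within each collection shows that
$$\epsilon=\sum_s\frac{|I_s|}m\big(2\mathfrak R_{|I_s|}+\beta_s\big)$$
is a noise level. By Proposition 3(4), the horizon reached by Theorem 4.1 depends on $\epsilon$ only through $\log(1/\epsilon)$. Correlations that reduce the effective sample size from $m$ to a fixed power of $m$ thus change it only by a constant factor, for fixed $d$.

## 5 Comparison to discrepancy bounds

Weighted discrepancies go back to [2]. In our setting, the weights must take both signs.

To see this, let $p=1$ and $r_1=(1+r_0)/2$, and define $\alpha$ by $\alpha e^{-r_1}=1-\alpha$. With probability $\alpha$, let $x_t=y_t$ be a symmetric two-state chain with autocorrelation $e^{-j/n}$. Otherwise, let $x_t=-y_t$ be a constant uniform sign. This series is reversible, and
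$$\mathbb E[x_1y_{1+j}]=\alpha(e^{-j/n}-e^{-r_1}).$$
The correlation is at least $c$ for $j\le n$ and at most $-c$ at $j=\ell$. For $\mathcal H=\{x\mapsto\pm x\}$, every convex combination of training errors selects the wrong hypothesis as $m\to\infty$. Iterating the best one-step forecast fails in the same way.

Signed weights also help in the original problem of [1], one-step forecasting of non-stationary series. Let $\widehat{\mathcal L}^{(t)}(h)=\frac1m\sum_iL(h(Y_t^{t+p-1}(i)),Y_{t+p}(i))$.

**Theorem 5.1.** *Let $L$ be any loss with values in $[0,1]$. Suppose each series has index at most $b$, and that its initial state $X_0$ has a density with respect to $\mu$ of $L^2(\mu)$-norm at most $\Lambda$. Let $\epsilon\le1/e$ be a noise level, and assume $n\ge72b\log^2(1/\epsilon)$. Then there are weights, depending only on $b,n,\epsilon$, such that*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\mathcal L_1(h\mid\mathbf Y)-\sum_{t=1}^nw_t\widehat{\mathcal L}^{(t)}(h)\Big|\le8\Lambda\epsilon .$$

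There is no discrepancy term here. By contrast, the discrepancy of [1] can have expectation at least $c/T$ for every $m$ under these assumptions. An example is a two-state chain with $\mathbb Ey_t=e^{-t/T}$ and constant hypotheses.

## 6 Adaptive models

The index need not be known. Put $\epsilon_\delta=\epsilon+\sqrt{\log(T/\delta)/(2m)}$. For each $h$, find the smallest $b'\ge1$ for which some $f\in\Lambda\mathcal B_{b'}$ satisfies $\max_{j\le n}|f(j)-\widehat{\mathcal L}_j(h)|\le\epsilon_\delta$. Set $\widetilde{\mathcal L}(h)=f(\ell)$ for such an $f$, or $0$ if there is none.

**Theorem 6.1.** *Let the series be independent and stationary, with index at most $b$ and noise level $\epsilon$. If $\epsilon_\delta\le1$, then with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}\big|\widetilde{\mathcal L}(h)-\mathcal L_\ell(h\mid\mathbf Y)\big|\le3\Lambda\,\omega(\epsilon_\delta),$$
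*where $\omega$ is the modulus for the unknown $b$.*

## 7 Conclusion

Many short series support forecasts well beyond their own length. The gain in horizon is a factor $\min\{T,\log(m/d)\}^{1/b}$. It is attained by weighted empirical risk minimization, and no other way of selecting a hypothesis improves it.

Some gaps remain. The bounds in Theorem 4.2 differ by a power of $\log(e/\omega)$, and the lower bound is proved for binary targets with $p=1$. The exponent $2/k$ is sharp for cycle length $k$, but our hard instances have many states. For chains with only $k$ states, we prove only that it is attainable.

## A Irreversibility analysis

**Proof of Proposition 1.** We have
$$-\langle Qf,f\rangle_\mu=\sum_{x\ne y}\mu_xQ_{xy}\,(f(x)-f(y))\overline{f(x)}.$$
A cycle of length $j\le k$ contributes a nonnegative multiple of the quadratic form of $I-U$, where $U$ is the cyclic shift on $\mathbb C^j$. This matrix is normal. Its nonzero eigenvalues $1-e^{2\pi ia/j}$ have arguments at most $\pi/2-\pi/k$ in absolute value.

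Hence $\operatorname{Re}\langle zQf,f\rangle_\mu\le0$ for $z\in S_{k/2}$, so $e^{zQ}$ is a contraction. A stationary flow on $k$ states is a circulation, and so splits into simple cycles. The flow of a product splits into flows that move a single coordinate. ∎

## B Analysis of the extrapolation modulus

Constant functions, rescaling and products give, for $\epsilon,\epsilon'\le1\le K$,
$$\omega(\epsilon)\ge\epsilon,\qquad\omega(K\epsilon)\le K\omega(\epsilon),\qquad\omega(\epsilon\epsilon')\ge\omega(\epsilon)\,\omega(\epsilon').\tag{B.1}$$
For $x>0$ we also have
$$x^\gamma=\gamma^{-\gamma}(\gamma x)^\gamma\le2(1+\gamma x).\tag{B.2}$$
Finally, $\sin\theta\ge1/b$, so the open disc with center $t>0$ and radius $t/b$ lies in $S_b$.

**Proof of Proposition 2.** *Part 1.* The set of vectors $(f(1),\dots,f(n),f(\ell))$ with $f\in\mathcal B_b$ is convex and symmetric, and it is compact by Montel's theorem. The minimax theorem gives
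$$\inf_w\,[\Delta(w)+\epsilon\|w\|_1]=\max_f\inf_w\Big[f(\ell)-\sum_jw_jf(j)+\epsilon\|w\|_1\Big].$$
The inner infimum is $f(\ell)$ if $\max_j|f(j)|\le\epsilon$, and $-\infty$ otherwise. The infimum on the left is attained by coercivity.

*Part 2.* The map $\zeta=\rho_\ell(z)$ sends $S_b$ conformally onto the unit disc. It sends $\ell$ to $0$ and $j$ to $\zeta_j=-\rho_j(\ell)$, and it turns $\rho_j$ into $(\zeta-\zeta_j)/(1-\zeta_j\zeta)$. For any $J$ and $R$ close to 1, the residue theorem gives
$$\frac{B_J(\ell)}{2\pi i}\oint_{|\zeta|=R}\frac{f}{B_J}\,\frac{d\zeta}\zeta=f(\ell)-\sum_{j\in J}w_j^Jf(j).$$
As $R\to1$, $|B_J|\to1$ uniformly on the contour. Therefore, for every $J$,
$$\Delta(w^J)\le B_J(\ell).\tag{B.3}$$

Now let $J$ be the maximizer. Adding an element does not increase the objective, so $|B_J(j)|\le\epsilon$ for $j\notin J$. Since $B_J$ vanishes on $J$, we get $B\le\omega(\epsilon)$. Removing an element does not increase the objective either, so $|B_{J\setminus j}(j)|\ge\epsilon$ for $j\in J$. Using $\rho_j(\ell)\ge\frac{r_0-1}{r_0+1}$,
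$$\epsilon\|w^J\|_1\le B\sum_{j\in J}\Big(\frac1{\rho_j(\ell)}-\rho_j(\ell)\Big)\le CB\sum_{j\in J}\log\frac1{\rho_j(\ell)}=CB\log\frac1B.\qquad∎$$

**Proof of Proposition 3.** *Part 1.* Choose $\xi\ge0$ with $\cosh\xi=1/\epsilon$, and let
$$f(z)=\epsilon\cosh\Big(\frac{2\xi}\pi\arccos\big((n/z)^b\big)\Big).$$
On $(0,n]$ the two boundary values of the arccosine are imaginary and opposite. As $\cosh$ is even, $f$ is holomorphic on $S_b$, and $|f|\le\epsilon$ on $(0,n]$. The real part of the arccosine lies in $[0,\pi/2]$, so $|f|\le1$. Finally,
$$f(\ell)=\frac{\cosh((1-\gamma)\xi)}{\cosh\xi}\ge e^{-\gamma\xi}\ge(\epsilon/2)^\gamma.$$

*Part 2.* Let $f\in\mathcal B_b$ satisfy $\max_{j\in[n]}|f(j)|\le\epsilon$, and let $q$ be an integer with $1\le q\le\min\{\lambda,n/(4b)\}$. For $t\in[3bq,n-q]$, interpolate $f$ at the $2q$ integers $\lfloor t\rfloor-q+1,\dots,\lfloor t\rfloor+q$.

Each Lagrange basis polynomial has absolute value at most 1 at $t$. Indeed, by symmetry we may assume $x=t-\lfloor t\rfloor\le1/2$. The numerator is then at most $(q-x)\prod_{i=1}^{q-1}(i^2-x^2)\le q!(q-1)!$, and the denominator is at least $q!(q-1)!$.

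All nodes exceed $2bq$. Cauchy's estimate on discs of radius $2q$ thus bounds the interpolation remainder by $q^{2q}(2q)^{-2q}=4^{-q}$. It follows that
$$|f(t)|\le2q\epsilon+4^{-q}\le\eta:=3qe^{-q}\qquad\text{on }[3bq,n-q].$$

Let $H_t(z)=\frac2\pi\operatorname{Re}\arcsin((t/z)^b)$. This function is harmonic on $S_b\setminus(0,t]$ with values in $[0,1]$. It equals 1 on $(0,t]$ and 0 on the boundary rays. If $\eta\le1$, then
$$\log|f|+\log(1/\eta)\,(H_{n-q}-H_{3bq})$$
is subharmonic and bounded above on $S_b\setminus(0,n-q]$. Its upper limit is nonpositive at every boundary point other than $0$ and $\infty$. The extended maximum principle gives $|f(\ell)|\le\eta^{\gamma'}$, where $\gamma'=H_{n-q}(\ell)-H_{3bq}(\ell)\in[0,\gamma]$. If $\eta>1$, this inequality is trivial.

Since $\ell\ge r_0n$, we have $0\le\partial_tH_t(\ell)\le C\gamma/n$ for $0<t\le n$. So $\gamma'\ge\gamma(1-C_1q/n)$ for a constant $C_1$, and by (B.2),
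$$\omega(\epsilon)\le6(1+\gamma q)\exp\big(-\gamma q(1-C_1q/n)\big).\tag{B.4}$$
Taking $q=\lfloor\lambda\rfloor$ proves Part 2.

*Part 3.* We always have $\omega(\epsilon)\ge B_{[n]}(\ell)$. Since $|\rho_i(j)|\ge|i-j|/(2n)$,
$$|B_{[n]\setminus j}(j)|\ge\frac{(j-1)!\,(n-j)!}{(2n)^{n-1}}\ge(4e)^{-n}.$$
Hence $\epsilon\|w^{[n]}\|_1\le Cn(4e)^ne^{-3n}B_{[n]}(\ell)\le CB_{[n]}(\ell)$. Now apply (B.3) and Proposition 2(1).

*Part 4.* Note that $\gamma\asymp(n/\ell)^b$. The upper bound on $\log(e/\omega)$ follows from Part 1 and from $B_{[n]}(\ell)\ge\rho_n(\ell)^n\ge e^{-C\gamma n}$.

For the lower bound, take $q=\lfloor c_0\min\{\lambda,n\}\rfloor$ with $c_0=\min\{1/(4b),1/(2C_1)\}$. Then (B.4) gives $\omega\le Ce^{-\gamma q/4}$, which also holds trivially when $q=0$. Combine this with $\omega\le1$. ∎

We also need derivative estimates up to the end of the grid. The argument is that of Ehlich and Zeller [19].

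**Lemma 1.** *Let $f\in\mathcal B_b$ satisfy $\max_{j\in[n]}|f(j)|\le\epsilon=e^{-\lambda}$, where $\lambda\ge1$. For $72b\lambda^2\le t\le n+1$ and $a=0,1,2$,*
$$|f^{(a)}(t)|\le4\epsilon\,(36b\lambda^2/t)^a.$$

**Proof.** Let $R=t/b$, $I=[t-R/2,t]$ and $D=\lceil2\lambda\rceil\le3\lambda$. Let $\Pi$ be the Taylor polynomial of $f$ at $t$ of degree $D$. Cauchy's estimates give $|f-\Pi|\le2^{-D}\le\epsilon$ on $I$. So $|\Pi|\le2\epsilon$ on $I\cap[n]$, and every point of $I$ is within distance 1 of this set.

Markov's inequality for polynomials gives $\|\Pi'\|_I\le(4D^2/R)\|\Pi\|_I\le\frac12\|\Pi\|_I$. Hence $\|\Pi\|_I\le4\epsilon$. Apply Markov's inequality $a$ times and use $f^{(a)}(t)=\Pi^{(a)}(t)$. ∎

## C Generalization bounds

**Proof of Theorem 4.1.** Fix $h$ and one series. In an orthonormal basis, put
$$F_a(x)=\mathbb E[\varphi_a(h(Y_1^p))\mid X_p=x],\qquad G_a(x)=\mathbb E[\psi_a(Y_1)\mid X_1=x].$$
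By the Markov property, the expected loss at lag $j\ge1$ is $\sum_a\langle P_jG_a,F_a\rangle_\mu$. The Jensen and Cauchy–Schwarz inequalities give $\sum_a\|F_a\|\|G_a\|\le\Lambda$. Replacing $P_j$ by $P_z$ therefore defines a holomorphic function $f$ on $S_b$, bounded by $\Lambda$.

Pass to $\frac12(f(z)+\overline{f(\bar z)})$ and average over the series. This yields $f_h\in\Lambda\mathcal B_b$ with $f_h(j)=\mathcal L_j(h)$ for all integers $j\ge1$.

By stationarity and the conditional Jensen inequality,
$$\mathbb E\sup_h|\mathcal L_\ell(h\mid\mathbf Y)-\mathcal L_\ell(h)|\le\epsilon.\tag{C.1}$$
The quantity in the theorem is thus at most $\epsilon+\Lambda\Delta(w)+\epsilon\|w\|_1$. This is at most $2\Lambda\omega(\epsilon)$ by Proposition 2(1) and (B.1). ∎

**Proof of Theorem 5.1.** Consider a series with initial density $v$, and let $G(x)=\mathbb E[L(h(Y_1^p),Y_{p+1})\mid X_1=x]$. Its expected loss on the window starting at $t$ is $\langle P_tG,v\rangle_\mu$. As above, $t\mapsto\mathbb E\widehat{\mathcal L}^{(t)}(h)$ extends to an element of $\Lambda\mathcal B_b$.

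Moreover, $\mathcal L_1(h\mid\mathbf Y)=\mathbb E[\widehat{\mathcal L}^{(n+1)}(h)\mid\mathbf Y]$. The previous proof gives the bound $2\Lambda\omega(\epsilon)$, with the modulus taken at $\ell=n+1$. By Lemma 1, this modulus is at most $4\epsilon$. ∎

**Proof of Theorem 6.1.** Apply McDiarmid's inequality and a union bound over $n+1\le T$ events. With probability at least $1-\delta$, the deviations $|\widehat{\mathcal L}_j(h)-\mathcal L_j(h)|$ for $j\le n$, and $|\mathcal L_\ell(h\mid\mathbf Y)-\mathcal L_\ell(h)|$, are at most $\epsilon_\delta$ for all $h$.

On this event $f_h$ is feasible for $b'=b$. A smallest feasible $b'$ exists by Montel's theorem, and $b'\le b$ gives $S_{b'}\supseteq S_b$. For the selected $f$, the function $(f-f_h)/(2\Lambda)$ therefore lies in $\mathcal B_b$, and its absolute value on $[n]$ is at most $\epsilon_\delta$. So $|f(\ell)-\mathcal L_\ell(h)|\le2\Lambda\omega(\epsilon_\delta)$. The claim follows from $\epsilon_\delta\le\omega(\epsilon_\delta)$. ∎

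## D Lower bound

We realize a nearly extremal function as the cross-covariance of two series. The learner observes this covariance at both positive and negative lags, and both must be small. We arrange this through a representation with real coefficients in the even kernels
$$\kappa_s(t)=e^{-s|t|\cos\phi}\cos(st\sin\phi),\qquad\phi=\pi/2-\theta .$$

Let $M(z)=16u^2/(1+u)^4$, where $u=(z/\ell)^b$. Then $M(\ell)=1$. On the closed sector $|1+u|\ge\max\{1,|u|\}$, so
$$|z^aM^{(a)}(z)|\le C\min\{|u|^2,|u|^{-2}\},\qquad a=0,1,2.\tag{D.1}$$

**Lemma 2.** *Let $J\subseteq[n]$, $B=B_J(\ell)$ and $g=MB_J$. There is a real function $\nu$ such that*
$$g(t)=\int_0^\infty\nu(s)\kappa_s(t)\,ds\quad(t\ge0),\qquad\|\nu\|_1\le C\sqrt{\log(e/B)}.$$

**Proof.** Rescale time so that $\ell=1$, which does not affect $\|\nu\|_1$. The zeros of $B_J$ become $t_j=j/\ell$.

Let $g_\theta(r)=g(re^{i\theta})$. On this ray $|B_J|=1$, and
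$$|B_J'|\le\sum_{j\in J}|\rho_{t_j}'|\le2br^{-b-1}\sum_{j\in J}t_j^b\le br^{-b-1}\log(1/B).$$
With (D.1), this gives $\|g_\theta\|_2\le C$ and $\|g_\theta'\|_2\le C\log(e/B)$ in $L^2(0,\infty)$.

On $|\arg z|\le3\theta/2$, the function $g$ is holomorphic and $O(\min\{|z|^2,|z|^{-2}\})$. For $|\alpha|\le3\theta/2$ and $|\operatorname{Re}\zeta|\le\frac12$, rotating the contour shows that its Mellin transform satisfies
$$\hat g(\zeta)=\int_0^\infty g(t)t^{\zeta-1}dt=e^{i\alpha\zeta}\int_0^\infty g(re^{i\alpha})r^{\zeta-1}dr.\tag{D.2}$$

Put $\Psi(\zeta)=\hat g(\zeta)/(\Gamma(\zeta)\cos(\phi\zeta))$ and $\tau=\operatorname{Im}\zeta$. In the strip, $|\cos(\phi\zeta)|\ge e^{\phi|\tau|}/(2\sqrt2)$. By Stirling's formula and (D.2) with $\alpha=\pm3\theta/2$, the function $\Psi$ is holomorphic there and decays exponentially in $|\tau|$. Hence
$$\nu(s)=\frac1{2\pi}\int_{\mathbb R}\Psi(x+i\tau)\,s^{x+i\tau-1}\,d\tau$$
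does not depend on $x\in[-\frac12,\frac12]$. It is real because $\Psi(\bar\zeta)=\overline{\Psi(\zeta)}$.

For $t>0$ and $\operatorname{Re}\zeta=\frac12$,
$$\int_0^\infty s^{\zeta-1}\kappa_s(t)\,ds=\Gamma(\zeta)\cos(\phi\zeta)\,t^{-\zeta}.$$
Fubini's theorem and Mellin inversion now give the representation for $t>0$.

It remains to bound $\|\nu\|_1$. We use $|\Gamma(\frac12+i\tau)|^2=\pi/\cosh(\pi\tau)$ and $\Gamma(\zeta+1)=\zeta\Gamma(\zeta)$. They give
$$|\Psi|\le Ce^{\theta|\tau|}|\hat g|\ \text{ on }\operatorname{Re}\zeta=\tfrac12,\qquad|\Psi|\le Ce^{\theta|\tau|}|\zeta\hat g|\ \text{ on }\operatorname{Re}\zeta=-\tfrac12.$$
For $\tau\ge0$, (D.2) gives $e^{\theta\tau}|\hat g|=|\widehat{g_\theta}|$, and negative $\tau$ is symmetric. Also $\zeta\,\widehat{g_\theta}(\zeta)=-\widehat{g_\theta'}(\zeta+1)$. Plancherel's theorem on the two lines therefore yields
$$\|\nu\|_2\le C\|g_\theta\|_2,\qquad\|s\nu\|_2\le C\|g_\theta'\|_2.$$
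By Cauchy–Schwarz, $\|\nu\|_1\le s_0^{1/2}\|\nu\|_2+s_0^{-1/2}\|s\nu\|_2$ for every $s_0>0$. Take $s_0=\log(e/B)$. The representation extends to $t=0$ by dominated convergence. ∎

**Proof of Theorem 4.2.** The upper bound follows from Theorem 4.1 and (B.1).

For the lower bound, recall that $n=T-1$. Put $\epsilon=\sqrt{d/m}$ and $N=\min\{\log(1/\epsilon),n\}\ge1$. For a large constant $K$, let $\epsilon'=\epsilon/(KN^4)$ and $\lambda'=\log(1/\epsilon')$. Take $J$ from Proposition 2(2) at level $\epsilon'$. Set $B=B_J(\ell)$ and $g=MB_J$, and extend $g$ evenly to the real line. Thus $g(0)=0$ and $g(\ell)=B$.

*Step 1: $g$ is flat at the observed lags.* We claim that for $|j|\le n-1$,
$$|g(j+1)-2g(j)+g(j-1)|\le\delta/T^2,\qquad\text{where }\delta=C\epsilon'\min\{\lambda',n\}^4.\tag{D.3}$$
Since $\ell\ge T$, (D.1) gives $|M^{(a)}(t)|\le Ct^{2-a}/T^2$ on $(0,n]$. We may take $j\ge0$.

If $j-1<72b\lambda'^2$, then $j+1\le C\min\{\lambda',n\}^2$. Each of the three values of $g$ is at most $C\epsilon'(j+1)^2/T^2$ in absolute value, which proves (D.3). Otherwise $\lambda'\le n$, and Lemma 1 applies to $B_J$ on $[j-1,j+1]$. Leibniz's rule gives $|g''|\le C\epsilon'\lambda'^4/T^2$ there, which again proves (D.3).

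We have $\min\{\lambda',n\}\le(5+\log K)N$, so we can fix $K$ such that $\delta\le\epsilon/20$. Summing (D.3) from $j=0$ also gives $|g(j)-g(j-1)|\le\delta/T$ and $|g(j)|\le\delta$ for $j\in[n]$.

*Step 2: two Gaussian series.* Take $\nu$ from Lemma 2 and put $A=\max\{1,\|\nu\|_1\}$. The mean of a bounded random vector in finite dimension lies in the convex hull of its range. Hence there are finitely many $s_r>0$ and real $a_r$, with $\sum_r|a_r|\le1$, such that
$$\sum_ra_r\kappa_{s_r}(t)=g(t)/A\qquad\text{for }t\in\{0,\dots,n,\ell\}.$$

Let $Z^{(r)},O,O'$ be independent centered stationary Gaussian processes. Give $Z^{(r)}$ the covariance $\kappa_{s_r}$. Give $O$ and $O'$ the covariance $\varrho^{|t|}$, where $\varrho=1-1/T$. For a sign $\sigma$, define
$$U_t=O_t+\sum_r\sqrt{|a_r|}\,Z_t^{(r)},\qquad V_t=O_t'+\sigma\sum_r\operatorname{sgn}(a_r)\sqrt{|a_r|}\,Z^{(r)}_t .$$
Both variances are at most 2, and $\mathbb E[U_1V_{1+\ell}]=\sigma B/A$. The Gaussian sign-correlation formula gives
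$$\mathbb E[\operatorname{sgn}U_1\operatorname{sgn}V_{1+\ell}]=\sigma\eta,\qquad\text{where }\eta\ge\frac2\pi\arcsin\frac B{2A}\ge\frac B{\pi A}.\tag{D.4}$$

*Step 3: whole trajectories hide $\sigma$.* The vector $(U_1^T,V_1^T)$ has covariance
$$\begin{pmatrix}\Sigma&\sigma F\\\sigma F&\Sigma\end{pmatrix},\qquad F_{st}=g(s-t)/A,\qquad\Sigma\succeq\Sigma_0=(\varrho^{|s-t|})_{s,t}.$$
We have $\Sigma_0^{-1}=W^\top W$, where $W$ has first row $e_1^\top$ and $t$-th row $(e_t-\varrho e_{t-1})^\top/\sqrt{1-\varrho^2}$. Note that $1-\varrho^2\ge1/T$.

The $(1,1)$ entry of $WFW^\top$ is zero. By Step 1, the other entries of its first row and column are at most $2\delta/\sqrt T$ in absolute value. For $s,t\ge2$ and $j=s-t$, the entry is
$$\frac{(1-\varrho)^2g(j)-\varrho\,[g(j+1)-2g(j)+g(j-1)]}{A(1-\varrho^2)},$$
which is at most $2\delta/T$ in absolute value.

The eigenvalues $\xi_i$ of $\Sigma^{-1/2}F\Sigma^{-1/2}$ therefore satisfy
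$$\sum_i\xi_i^2=\operatorname{tr}(\Sigma^{-1}F\Sigma^{-1}F)\le\operatorname{tr}(\Sigma_0^{-1}F\Sigma_0^{-1}F)=\|WFW^\top\|_{\mathrm F}^2\le12\delta^2 .$$
So the Kullback–Leibler divergence between the laws for $\sigma=1$ and $\sigma=-1$ is
$$\sum_i\frac{2\xi_i^2}{1-\xi_i^2}\le48\delta^2.\tag{D.5}$$

*Step 4: Assouad's argument.* Let $d'=\lfloor d/2\rfloor\ge d/3$. Take shattered points $x^{q,\pm}$ for $q\in[d']$, and let $\boldsymbol\sigma\in\{\pm1\}^{d'}$. Each series independently draws a uniform type $q$ and then a pair $(U,V)$ with sign $\sigma_q$. It emits $x_t=x^{q,\operatorname{sgn}U_t}$ and $y_t=\operatorname{sgn}V_t$.

By (D.5) and data processing, changing one coordinate of $\boldsymbol\sigma$ changes the law of $\mathbf Y$ by a divergence of at most $48m\delta^2/d'\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$.

Put $\alpha_q(h)=\frac12(h(x^{q,+})-h(x^{q,-}))\in[-1,1]$. Using (D.4), $\mathbb Ey_t=0$ within each type, and shattering,
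$$\mathcal L_\ell(h)-\inf_{h'}\mathcal L_\ell(h')=\frac\eta{2d'}\sum_q\big(1-\sigma_q\alpha_q(h)\big).$$
For uniform $\boldsymbol\sigma$ and any learner $\hat h$, the total variation bound gives $\mathbb E[\sigma_q\alpha_q(\hat h)]\le\frac12$. The displayed quantity thus has mean at least $\eta/4$ at $h=\hat h$.

*Step 5: finite hidden chains.* Let $k=\lceil2b\rceil$. Put $\beta=\tan\phi\tan(\pi/k)\in[0,1]$ if $k\ge3$, and $\beta=0$ if $k=2$. Consider the stationary walk on $\mathbb Z_k$ that steps by $\pm1$ at rates $v(1\pm\beta)/2$. Its generator is normal, with eigenvalues
$$-v\big[1-\cos(2\pi j/k)-i\beta\sin(2\pi j/k)\big].$$
The nonzero brackets have arguments in $[-\phi,\phi]$, and the argument for $j=1$ is $-\phi$. So the walk has index at most $b$. For any $s>0$, a suitable $v$ makes the autocorrelation of the centered process $\cos(2\pi X_t/k)$ equal to $\kappa_s$.

Replace each $Z^{(r)}$ by a normalized sum of $N'$ independent copies of this process with $s=s_r$. Replace $O$ and $O'$ in the same way, using symmetric two-state chains. The hidden state consists of all these walks together with the constant type $q$. Tensor products and direct sums of contractions are contractions, so this finite chain has index at most $b$. Its cycle length is at most $k$.

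Let $N'\to\infty$ with everything else fixed. By the multivariate central limit theorem, the law of the finitely many signs involved converges to its Gaussian counterpart. Hence the law of $\mathbf Y$ converges in total variation, and $\mathcal L_\ell$ converges uniformly on $\mathcal H$. For large $N'$, Step 4 therefore holds with $\eta/8$ in place of $\eta/4$, for all learners. Applying (C.1) to these chains gives
$$\mathcal E^*\ge\frac{cB}{\sqrt{\log(e/B)}}-C\epsilon.\tag{D.6}$$

*Step 6: comparison with $\omega$.* Apply in turn Proposition 2(2), (B.1) with Proposition 3(1), (B.2), and Proposition 3(4). This gives
$$CB\log(e/B)\ge\omega(\epsilon')\ge\omega\,(2KN^4)^{-\gamma}\ge\frac{c\,\omega}{(1+\gamma N)^4}\ge\frac{c\,\omega}{\log^4(e/\omega)}.$$
It follows that $\sqrt B\ge c\omega^2$, and so $\log(e/B)\le C\log(e/\omega)$. The first term of (D.6) is thus at least $c\omega/\log^6(e/\omega)$.

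Finally, $\omega\ge(\epsilon/2)^{\gamma_0}$ with $\gamma_0=\frac2\pi\arcsin(1/r_0)<1$. The term $C\epsilon$ in (D.6) is therefore absorbed once $m/d$ exceeds a constant. The statement for cycle length $k$ follows from Step 5 and Proposition 1. ∎

**Proof of Corollary 4.3.** Apply Theorem 4.2 and Proposition 3 with $n=T-1$ and $\lambda=\frac12\log(m/d)$. The first claim follows from Part 4 of the proposition, the second from Parts 1 and 2, and the third from Part 3. ∎
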